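# On the Universality of Cyclic Additive Noise Models with Auxiliary Gaussian Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the identifiability of bivariate cyclic additive noise models extends to more variables. We prove that every smooth positive density on $\mathbb R^k$ with $2k+1$ finite moments, after $2k+2$ independent Gaussian variables are appended, is exactly the unique equilibrium distribution of a smooth additive noise model. The graph on the original variables can be prescribed at will. Without adding variables, the same construction reverses an arrow in every sufficiently large acyclic Gaussian-noise model with a nonempty bounded-degree graph and smooth mechanisms with bounded derivatives. These competing models use non-Gaussian noise and need not be stable. For stable models with Gaussian noise we find a sharp threshold: the causal order of a smooth nonlinear Gaussian-noise pair can always be reversed with two suitably chosen extra variables, and never with one.

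## 1 Introduction

Causal discovery from observational data needs assumptions that treat cause and effect differently. A widely used one is that each variable is a function of its direct causes plus independent noise. Without feedback, this assumption generically determines the direction between two variables [1], and the bivariate result can be lifted to arbitrarily many variables [2, 3].

Mooij, Janzing, Heskes and Schölkopf [4] admitted feedback by reading the structural equations as fixed point equations with a unique solution for each noise value. For two variables with Gaussian noise and loop gain below one in absolute value, they showed that the graph is identifiable outside an explicit exceptional family. They expected similar results for more variables and for non-Gaussian noise, and suggested that their theorem might be lifted in the manner of [2]. Their learning method accepts a model when its residuals are independent.

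We show that a few Gaussian variables can remove all the force of the assumption. If a data set is extended by columns of pure Gaussian noise, independent of everything else, then under smoothness and moment conditions *any* proposed mechanisms among the original variables become part of a model that fits exactly (Theorem 1). For Bayesian networks with regular conditionals, the number of columns needed to obtain some exact model depends only on the in-degree (Theorem 2). Large sparse Gaussian-noise models already contain the required Gaussian variables, so no genericity condition on their mechanisms identifies them against competitors with arbitrary noise (Theorem 3). Finally, the bivariate conclusion fails to lift even if competitors must be stable and have Gaussian noise, and the causal order of a pair first becomes reversible at four variables (Theorem 4).

Earlier equivalence results for cyclic models mostly concern linear mechanisms. Equivalent models then differ by a permutation of equations for non-Gaussian noise [5, 6], or by a rotation for Gaussian noise [7]; see [8] for a recent survey. The closest relative of Theorem 1 is the Darmois construction, which shows that unrestricted nonlinear independent component analysis always has a solution [9]. That construction does not produce additive noise, and obtaining the additive form is our main task. Neal [10] used loops that impose constraints on other variables to show that unique solvability does not imply the d-separation criterion; see also [11]. Our auxiliary variables form loops of this kind. To our knowledge, no exact universality result for cyclic additive noise models was known.

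## 2 Cyclic additive noise models

Following [4], an *additive noise model* on a finite set $V$ is a system
$$X_i=f_i(X)+E_i,\qquad i\in V,$$
with three properties:

- each $f_i$ is continuously differentiable and does not depend on $x_i$;
- the $E_i$ are independent and have densities;
- the residual map $G(x)=x-f(x)$ is a bijection of $\mathbb R^V$.

The model *induces* the distribution of $G^{-1}(E)$. Its graph has an arrow $j\to i$ when $f_i$ depends on $x_j$. The model is *Gaussian* if all $E_i$ are Gaussian. It is *smooth* if $G$ is a $C^\infty$ diffeomorphism and the noise densities are positive and $C^\infty$. We write $\varphi$ for the standard Gaussian density in any dimension, and $\Phi$ for the univariate distribution function.

**Constructing a model**
Let $X$ have a smooth positive density. To show that it is induced by a smooth model, it suffices to find a diffeomorphism $G$ such that
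$$\partial G_i/\partial x_i\equiv1\ \text{ for all } i,\qquad\text{the variables } G_i(X)\text{ are independent}.\tag{1}$$
One then takes $f_i=x_i-G_i$.

**Independent variables in the acyclic case**
Without cycles, appending independent variables creates no new explanations.

**Lemma 1** *If $X$ and $W$ are independent vectors and $(X,W)$ is induced by an acyclic model, then $X$ is induced by an acyclic model that uses only arrows of the first one.*

**Proof.** In a topological order, the conditional law of $X_i$ given its predecessors is the law of $E_i$ shifted by $f_i(x,w)$. By independence, this is almost surely the conditional law of $X_i$ given its predecessors in $X$ alone. Fix a $w$ for which this holds for all $i$ and almost all $x$, and use the mechanisms $f_i(\cdot,w)$. $\square$

## 3 Non-identifiability

### 3.1 The multivariate case

With cycles, Lemma 1 fails completely.

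**Theorem 1** *Let $X$ have a smooth positive density on $\mathbb R^k$. Let $h:\mathbb R^k\to\mathbb R^k$ be smooth, with $h_i$ not depending on $x_i$ and $\mathbb E|X-h(X)|^{2k+1}<\infty$. Let $W\sim\mathcal N(0,I_{2k+2})$ be independent of $X$. Then $(X,W)$ is induced by a smooth additive noise model whose equations for $X$ have the form*
$$X_i=h_i(X)+u_i(W)+E_i,\qquad i=1,\dots,k.$$

If $X$ has $2k+1$ finite moments, every bounded smooth $h$ without self-dependence is allowed. Hence every directed graph without self-loops occurs as the subgraph on $X$. For example, a dependent pair recorded next to six columns of white noise can be explained with an arrow in either direction, with both arrows, or with neither. In each case the residuals are exactly independent and the equilibrium is unique.

The added variables need not outnumber the original ones.

**Theorem 2** *Let $X$ have density $\prod_i p_i(x_i\mid x_{\mathrm{pa}(i)})$ along an acyclic graph with in-degrees at most $\Delta$. Suppose that:*

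- *each $p_i$ is smooth and positive, with third absolute central moment bounded over $x_{\mathrm{pa}(i)}$;*
- *each $p_i$ and all its derivatives in $x_{\mathrm{pa}(i)}$ decay faster than any power of $|x_i|$, locally uniformly in $x_{\mathrm{pa}(i)}$.*

*If $W\sim\mathcal N(0,I_{2\Delta+4})$ is independent of $X$, then $(X,W)$ is induced by a smooth additive noise model.*

Thus six variables suffice for every such Markov chain, whatever its length and however far its transitions are from additive. The next result adds no variables.

**Theorem 3** *Consider a smooth acyclic Gaussian model, and an arrow $i\to j$ that is the only directed path from $i$ to $j$. Suppose that the mechanism of $j$ has bounded derivatives of every positive order. Suppose also that there are six pairwise non-adjacent vertices, none of which is an ancestor of $j$ or a child of $i$ or $j$.*

*Then for every bounded smooth $\eta:\mathbb R\to\mathbb R$, the same distribution is induced by a smooth additive noise model in which $f_j$ does not depend on $x_i$ and $\partial f_i/\partial x_j=\eta'(x_j)$.*

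The graphical conditions hold for some arrow in every acyclic graph with at least one arrow, maximal degree $\Delta$, and at least $7\Delta+6$ vertices. Indeed, let $j$ be the first non-root in a topological order, and let $i$ be one of its parents. All parents of $j$ are roots. Deleting $i$, $j$ and their neighbours removes at most $2\Delta$ vertices, and a greedy choice finds six non-adjacent vertices among the rest.

Nonlinear Gaussian models are identifiable within their own acyclic class [3]. By Theorem 3, on these graphs none with bounded derivatives is identifiable within the model class of [4, Section 2].

The proofs share three steps:

1. We add to $X-h(X)$ a random vector, computed from Gaussian variables, that makes its coordinates exactly independent.
2. We transform the remaining degrees of freedom back into Gaussian variables.
3. We assign those Gaussian variables to the equations of a second group of variables, on which they do not depend. This gives the derivative condition in (1).

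### 3.2 Deconvolution and transport

The first lemma adapts the Neumann series proof of Wiener's local inversion lemma. A weight keeps the solution positive. Hats denote characteristic functions.

**Lemma 2** *Let $(\nu_c)$ be probability measures on $\mathbb R^b$ with $\sup_c\int|z|^{2b+1}d\nu_c<\infty$. There are a smooth positive product density $q$ and continuous positive probability densities $r_c$ such that $r_c*\nu_c=q$ everywhere, for all $c$. Moreover, $\hat q$ is supported in a cube $\Lambda$ on which $|\hat\nu_c|\ge 2/3$, and*
$$r_c(u)=(2\pi)^{-b}\int_\Lambda e^{-\mathrm i\xi\cdot u}\,\frac{\hat q(\xi)}{\hat\nu_c(\xi)}\,d\xi.\tag{2}$$

**Proof.** Let $q_0$ be the convolution of the Cauchy and Fejér densities, so that $\hat q_0(\xi)=e^{-|\xi|}(1-|\xi|)_+$. Since $1+t^2\le(1+|z|)^2(1+(t-z)^2)$, shifting the Cauchy density by $z$ increases it by a factor of at most $(1+|z|)^2$. Convolution preserves this property. With $Q=q_0^{\otimes b}$ and $\omega(z)=\prod_j(1+|z_j|)^2$, we obtain $Q(t-z)\le\omega(z)Q(t)$. Writing $\|a\|_\omega=\int|a|\,\omega$, it follows that
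$$|a|*Q\le\|a\|_\omega\,Q.\tag{3}$$

Fix a real Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]^b$. For $0<\varepsilon\le1$ and $Z\sim\nu_c$, let $\mu$ be the law of $\varepsilon Z$, and put $a=\kappa-\kappa*\mu$. The weight $\omega$ is submultiplicative, so
$$\|\kappa-\kappa(\cdot-y)\|_\omega\le|y|\,\omega(y)\int|\nabla\kappa|\,\omega .$$
Hence $\|a\|_\omega\le C\varepsilon\,\mathbb E[|Z|\,\omega(Z)]$. By the moment bound, a single $\varepsilon$ gives $\|a\|_\omega\le1/3$ for all $c$. Define
$$r=Q+a*Q+a*a*Q+\cdots .$$
By (3), the series converges uniformly and in $L^1$, and $|r-Q|\le Q/2$. So $r$ is bounded, continuous and positive.

On $[-1,1]^b$ we have $\hat a=1-\hat\mu$ and $|\hat a|\le1/3$, which gives $\hat r=\hat Q/\hat\mu$. Outside this cube, $\hat r=\hat Q=0$. Thus $\int r=1$ and $r*\mu=Q$. Dilating all distributions by $1/\varepsilon$ gives $q$ and $r_c$, and (2) is Fourier inversion. $\square$

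The second lemma is a version with parameters of the theorems of Moser [12] and Greene and Shiohama [13]; compare [14]. We prove the form that we need.

**Lemma 3** *Let $\rho(x;\theta)$ be smooth and positive, and a probability density in $x\in\mathbb R^b$ for every value of a Euclidean parameter $\theta$. If $b=1$, assume also that its distribution function is smooth in $(x,\theta)$. Then there is a smooth map $T(x;\theta)$ such that each $T(\cdot;\theta)$ is a diffeomorphism of $\mathbb R^b$ carrying $\rho(\cdot;\theta)$ to $\varphi$.*

**Proof.** For $b=1$, compose the distribution function with $\Phi^{-1}$.

For $b\ge2$, put $\rho_t=(1-t)\rho+t\varphi$. We construct a vector field $J_t$, smooth in $(x,t,\theta)$, with $\operatorname{div}J_t=\rho-\varphi$. Then $\partial_t\rho_t+\operatorname{div}J_t=0$. So the flow of $J_t/\rho_t$ from time $0$ to time $1$ is the required map, provided that no trajectory escapes to infinity in either time direction.

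Take a smooth cutoff $\zeta$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Let $J^0$ have first component $\zeta(x)\int_0^{x_1}(\rho-\varphi)(s,x_2,\dots,x_b)\,ds$ and all other components zero. Then $D=\rho-\varphi-\operatorname{div}J^0$ vanishes on the unit ball. Put
$$m(s)=\int_{|x|\le s}D,\qquad M_t(s)=\int_{|x|\le s}\rho_t,\qquad J^1_t(x)=\rho_t(x)\,\frac{m(|x|)}{M_t'(|x|)}\,\frac{x}{|x|}.$$
The field $J_t^1$ vanishes on the unit ball and has flux $m(s)$ through the sphere of radius $s$. Hence $D-\operatorname{div}J^1_t$ integrates to zero over every centred ball, and so over every centred sphere.

These spheres are connected. On each of them, $D-\operatorname{div}J^1_t$ is therefore the spherical Laplacian of a unique function with mean zero. Let $J_t^2$ be the tangential gradient of that function. It vanishes on the unit ball. It is smooth in $(x,t,\theta)$, because after rescaling it is obtained from a fixed continuous linear operator on the smooth mean-zero functions on the unit sphere. For fields tangent to the spheres, Euclidean and spherical divergence agree. So $J_t=J^0+J^1_t+J^2_t$ has divergence $\rho-\varphi$.

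For $s>2$ we have $m(s)=-\partial_tM_t(s)$, and the radial velocity at radius $s$ is $m(s)/M_t'(s)$. Thus $M_t(|x(t)|)$ is constant along a trajectory while $|x(t)|>2$. This constant is less than $1$, whereas $M_t(s)\to1$ uniformly in $t$ as $s\to\infty$. No trajectory can escape. $\square$

We now combine the lemmas. Let $p(y\mid c)$ be a smooth positive conditional density on $\mathbb R^b$. Let $h(y,c)\in\mathbb R^b$ be smooth, with $h_i$ not depending on $y_i$. We call $(p,h)$ *regular* if the following hold.

- **(R1)** $\sup_c\int|y-h(y,c)|^{2b+1}p(y\mid c)\,dy<\infty$.
- **(R2)** Locally uniformly in $c$, the function $p$ and each of its $c$-derivatives decay faster than any power of $|y|$, while $h$ and each of its $c$-derivatives grow at most polynomially in $y$.

If $b\ge2$ and there is no conditioning variable $c$, we require only (R1).

**Lemma 4** *For a regular pair there are a smooth positive product density $q$ and smooth maps $U,T$ such that, for every $c$, the map $(y,S)\mapsto(e,S')$ given by*
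$$e=y-h(y,c)+U(S;c),\qquad S'=T(y;e,c)\tag{4}$$
*is a diffeomorphism of $\mathbb R^{2b}$ carrying $p(\cdot\mid c)\otimes\varphi$ to $q\otimes\varphi$.*

**Proof.** Apply Lemma 2 to the laws $\nu_c$ of $y-h(y,c)$ under $p(\cdot\mid c)$. Under (R2), $\hat\nu_c(\xi)$ is smooth in $(\xi,c)$. By (2), $r_c(u)$ is then smooth in $(u,c)$, and all its derivatives are bounded in $u$, locally uniformly in $c$. If there is no $c$, this follows from (2) alone. Since $r_c*\nu_c=q$, the smooth positive function
$$\rho(y;e,c)=p(y\mid c)\,r_c\big(e-y+h(y,c)\big)/q(e)$$
is a probability density in $y$ for every $(e,c)$.

When $b=1$ we must check two distribution functions. That of $\rho$ is smooth by (R2) and differentiation under the integral. For $r_c$, equation (2) and the Riemann–Lebesgue lemma give
$$\int_{-\infty}^u(r_c-q)=\frac1{2\pi}\int_\Lambda e^{-\mathrm i\xi u}\,\hat q(\xi)\,\frac{1/\hat\nu_c(\xi)-1}{-\mathrm i\xi}\,d\xi .$$
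The last quotient is smooth because $\hat\nu_c(0)=1$. Hence the integral is smooth in $(u,c)$.

Lemma 3 and the inverse function theorem now give smooth families of diffeomorphisms: $U(\cdot;c)$ carrying $\varphi$ to $r_c$, and $T(\cdot;e,c)$ carrying $\rho(\cdot;e,c)$ to $\varphi$. The map (4) is the composition of the diffeomorphisms $(y,S)\mapsto(y,e)\mapsto(e,S')$. After the first, the density is $q(e)\rho(y;e,c)$. After the second, it is $q(e)\varphi(S')$. $\square$

### 3.3 Proof of Theorems 1–3

We prove one statement that contains all three. Let $B_1,\dots,B_L$ partition $V$, and let $X$ have density
$$\prod_{l=1}^L p_l(x_{B_l}\mid x_{P_l}),\qquad P_l\subseteq B_1\cup\dots\cup B_{l-1}.$$
We call $P_l$ the parents of the block $B_l$. Each block is of one of two kinds.

- A *Gaussian block* is a single variable $X_i=g_i(X_{P_l})+\sigma_iN_i$. Here $g_i$ is smooth, $\sigma_i>0$, and $N_i$ is standard Gaussian and independent of the earlier blocks.
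- A *target* has $b$ variables and comes with a function $h^l$ such that $(p_l,h^l)$ is regular.

**Proposition 1** *Suppose that the targets are coloured with $\chi$ colours so that no target contains a parent of another target of the same colour. Put $d=b\chi$. Suppose that $2d+2$ Gaussian blocks, called helpers, come after all targets, and that no parent of a helper is a helper or lies in a target.*

*Then $X$ is induced by a smooth additive noise model with the following property. For $i$ in a target $B_l$, the difference $f_i-h^l_i$ depends only on $P_l$, on helpers and their parents, and on later targets of the same colour and their parents.*

**Proof.** Write $x_{\le l}$ for the variables in the first $l$ blocks. A *frame at level $l$* is a list of smooth real functions of $x$ with two properties:

- together with $x_{\le l}$, they form a diffeomorphism of $\mathbb R^V$;
- evaluated at $X$, they are mutually independent and jointly independent of $X_{\le l}$.

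We construct frames at decreasing levels. At level $0$ we will obtain (1).

*The initial frame.* For a Gaussian block put $n_i(x)=(x_i-g_i(x))/\sigma_i$. The functions $n_i$ of the blocks after the last target form a frame at the level of that target.

Split the helpers into two groups of size $d+1$, and collect their functions $n_i$ in vectors $\alpha,\beta\in\mathbb R^{d+1}$. A bar denotes the average of the entries of a vector. Choose a $d\times(d+1)$ matrix $O$ whose rows are orthonormal and orthogonal to $\mathbf 1=(1,\dots,1)$. Replace $\alpha$ by $\bar\alpha$ and $R=O\alpha$. The result is still a frame, and $R$ is standard Gaussian. Divide $R$ into $\chi$ *registers* of length $b$, one for each colour.

*From level $l$ to level $l-1$.* If $B_l=\{i\}$ is a Gaussian block, append $n_i$ to the frame.

If $B_l$ is a target, let $S$ be the current register of its colour. Apply (4) with $y=x_{B_l}$ and $c=x_{P_l}$. Append the entries $e_i$, $i\in B_l$, and overwrite the register $S$ by $S'$. Lemma 4 shows that the diffeomorphism property is preserved.

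Conditionally on $X_{\le l-1}$ and on the frame entries other than $S$, the pair $(X_{B_l},S)$ has law $p_l(\cdot\mid c)\otimes\varphi$. So $(e,S')$ has conditional law $q\otimes\varphi$. This is a product law that does not depend on the condition. We therefore have a frame at level $l-1$, and the updated $R$ is again standard Gaussian.

*The equations of the helpers.* At level $0$ the frame consists of the $e_i$, the $n_i$ of the Gaussian blocks that are not helpers, and $(\bar\alpha,\beta,R)$. Replace the last three by
$$\alpha'=\bar\alpha\mathbf 1+(\beta-\bar\beta\mathbf 1),\qquad\beta'=\bar\beta\mathbf 1+O^{\mathsf T}R.\tag{5}$$
The two summands in each expression are orthogonal, so
$$|\alpha'|^2+|\beta'|^2=(d+1)\bar\alpha^2+|\beta|^2+|R|^2 .$$
Thus $(\alpha',\beta')$ is an orthogonal transform of the standard Gaussian vector $(\sqrt{d+1}\,\bar\alpha,\beta,R)\in\mathbb R^{2d+2}$, and we still have a frame. Define $G$ as follows:

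- $G_i=e_i$ if $i$ lies in a target;
- $G_i=\sigma_in_i$ if $i$ is a Gaussian block other than a helper;
- $G_i$ is $(d+1)\sigma_i$ times the corresponding entry of $\alpha'$ or $\beta'$ if $i$ is a helper.

Then $G$ is a diffeomorphism and $G(X)$ has independent entries.

*The derivative condition.* For Gaussian blocks other than helpers it is immediate.

Let $i$ lie in a target $B_l$. When $B_l$ is processed, its register depends only on the first group of helpers, the later targets of the same colour, and the parents of both. By hypothesis, none of these variables lies in $B_l$. Since $h_i^l$ does not depend on $x_i$, equation (4) gives $\partial G_i/\partial x_i=1$. It also gives $f_i-h_i^l=-U_i(S;c)$, which has the stated dependence.

Let $i$ be a helper. No helper is a parent of a helper, so the only entry of $(\alpha,\beta)$ that depends on $x_i$ is $n_i$. If $i$ is in the first group, $x_i$ enters $\alpha'$ only through $\bar\alpha$, with derivative $1/((d+1)\sigma_i)$. If $i$ is in the second group, note that $R$ depends only on the first group, the targets, and the parents of both. These do not include $i$. So $x_i$ enters $\beta'$ only through $\bar\beta$, with the same derivative. This proves (1). $\square$

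**Proof of Theorem 1.** For $k=1$ the function $h$ is constant, and the model without arrows works. For $k\ge2$, take $X$ as the only target, without parents, and the entries of $W$ as helpers. $\square$

**Proof of Theorem 2.** Take each $X_i$ as a target, with $h$ its conditional mean. The hypotheses make $h$ smooth and give (R1) and (R2). Greedy colouring in topological order needs at most $\Delta+1$ colours. The entries of $W$ supply the $2(\Delta+1)+2$ helpers. $\square$

**Proof of Theorem 3.** Let $g_v$ denote the given mechanisms, with the noise means absorbed into them. List first the proper ancestors of $j$ other than $i$. None is a descendant of $i$, because the arrow is the only path from $i$ to $j$. Next take $\{i,j\}$ as the only target, and then list the remaining vertices. Both lists are in topological order and consist of Gaussian blocks. The six given vertices are the helpers.

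With $c$ the parents of the target, choose
$$h_i=g_i(c)+\eta(x_j),\qquad h_j=g_j\big(g_i(c),c\big).$$
Then $X_i-h_i=\sigma_iN_i-\eta(X_j)$ and $|X_j-h_j|\le\sigma_j|N_j|+\operatorname{Lip}(g_j)\,\sigma_i|N_i|$, which gives (R1).

Since $g_j$ is Lipschitz, the conditional density of the target has Gaussian decay, locally uniformly in $c$. Differentiating it in $c$ only introduces factors of polynomial growth. Also, $h$ and its $c$-derivatives are bounded for $c$ in a compact set. This gives (R2).

By Proposition 1, neither $f_i-h_i$ nor $f_j-h_j$ depends on $x_i$ or $x_j$. $\square$

## 4 Stable models with Gaussian noise

Non-Gaussian noise cannot be avoided in Theorem 1. For $h=0$ we have $E_i=X_i-u_i(W)$, and by Cramér's theorem [15] a sum of two independent variables is Gaussian only if both are Gaussian or constant. We now ask what remains possible with Gaussian noise and well-behaved dynamics, if the added variables may depend on $X$.

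Call a model *stable* if the following holds for every noise value, both without intervention and after clamping any set of variables. The remaining equations have a unique solution, and it is locally asymptotically stable under $\dot x=f(x)+e-x$.

Let $X$ be a Bayesian network on an acyclic graph $H$, with smooth positive conditional densities and smooth conditional distribution functions $F_i$. Put $T_i(x)=\Phi^{-1}(F_i(x_i\mid x_{\mathrm{pa}(i)}))$. As in the Darmois construction, the $T_i(X)$ are independent standard Gaussians. For $s>0$ and fresh independent standard Gaussians $N_i$, define the *noisy copies*
$$X_i^*=X_i-sT_i(X)+sN_i.\tag{6}$$
The loops in the next lemma have one affine mechanism, like those in the exceptional case of [4, Theorem 1].

**Lemma 5** *The vector $(X,X^*)$ is induced by the stable Gaussian model*
$$X_i=X_i^*+E_i,\qquad X_i^*=X_i-2sT_i(X)+E_i^*.\tag{7}$$
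*Under interventions on entries of $X$, this model gives $X$ the same law as the network on $H$.*

*If all $\partial_iT_i$ lie between two positive constants, then for small $s$ all loop gains are uniformly below one in absolute value, and fixed point iteration converges from every starting point.*

**Proof.** By (6), $E_i=s(T_i-N_i)$ and $E_i^*=s(T_i+N_i)$. These variables are independent with law $\mathcal N(0,2s^2)$.

Adding the two equations in (7) gives $2sT_i(x)=e_i+e_i^*$. Since $T_i$ is an increasing bijection of $\mathbb R$ in $x_i$, the system has a unique solution, found in topological order. Clamping a variable only breaks its loop, so uniqueness persists. Each intact pair still satisfies $T_i(X)=(E_i+E_i^*)/(2s)$, and the right-hand sides are independent standard Gaussians. This proves the claim about interventions.

The Jacobian of the residual map is block triangular. An intact pair contributes a block with trace $2$ and determinant $2s\,\partial_iT_i>0$. A broken pair contributes at most the block $(1)$. All eigenvalues therefore have positive real part, which gives stability.

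The only cycles are the pairs, and their gains are $1-2s\,\partial_iT_i$. Under the last hypothesis, these lie in $[0,r]$ for small $s$ and some $r<1$. Let $x$ be the solution and $x^{(t)}$ the iterates. Once the parents of $i$ converge, we have $|x_i^{(t+2)}-x_i|\le r|x_i^{(t)}-x_i|+o(1)$. Induction along $H$ gives convergence of the original variables, and hence of the copies. $\square$

Suppose that the density factorizes in this way along two graphs. Append a family of copies for each. Either family can form the loops (7) while the other stays childless, as in (6). We obtain two stable Gaussian models with the same distribution, which predict the interventions of the two respective networks. For all but finitely many $s$, they have the same arrows into the copies and one arrow into each $X_i$. The preference for fewer arrows used in [4] cannot choose between them.

For a single pair we can determine exactly how many variables a reversal needs.

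**Theorem 4** *Let $X$ be Gaussian and $Y=g(X)+E$, where $E$ is an independent centred Gaussian variable, both variances are positive, and $g$ is smooth and not affine.*

*(a) In every Gaussian additive noise model on at most three variables in which $(X,Y)$ has this distribution, $X$ is an ancestor of $Y$.*

*(b) Two childless variables can be added to obtain an acyclic Gaussian model whose distribution is also induced by a stable Gaussian model in which $Y$ is an ancestor of $X$, and $X$ is not an ancestor of $Y$. If $g'$ has no zero and $g$ agrees with an affine function outside a bounded interval, the loop gains can be made uniformly smaller than one in absolute value.*

**Proof.** (a) Suppose that $X$ is not an ancestor of $Y$.

If $Y$ has no parents, it is Gaussian. By Cramér's theorem the non-constant variable $g(X)$ is Gaussian too, so it has a bounded density. If $g'(x_0)=0$, an interval of length $o(\delta)$ around $g(x_0)$ would have probability at least a constant times $\delta$. Hence $g'$ has no zero. A monotone map between two Gaussian laws is affine, which is a contradiction.

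Otherwise the third variable $W$ is a parent of $Y$, and so $X$ has no children. By uniqueness of solutions, $(Y,W)$ is a function of $(E_Y,E_W)$. Thus $E_X$ is independent of $(Y,W)$. Let $\tau^2$ be its variance.

For almost every $y$, the density $p(x\mid y)$ is then a mixture of Gaussian densities with variance $\tau^2$. So $p(x\mid y)e^{x^2/(2\tau^2)}$ is a mixture of exponential functions of $x$, and is log-convex. By continuity, $\partial_x^2\log p(x,y)\ge-\tau^{-2}$ everywhere. On the other hand,
$$\partial_x^2\log p(x,y)=-\frac1{\operatorname{Var}X}+\frac{(y-g(x))\,g''(x)-g'(x)^2}{\operatorname{Var}E}.$$
This is unbounded below in $y$ wherever $g''(x)\ne0$, which is again a contradiction.

(b) Apply Lemma 5 to the factorization $p(y)\,p(x\mid y)$. Its distribution functions are smooth, because each $y$-derivative of $p(x,y)$ is bounded by a constant times the density of $X$. The original equations together with (6) form the acyclic model. In (7), the pair $Y\leftrightarrows Y^*$ has no outside parents. Since $X$ and $Y$ are dependent, $T_X$ depends on $y$, which gives the path $Y\to X^*\to X$.

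For the last claim we use the following estimate. Let a univariate density $\rho$, with distribution function $F$, satisfy $\varphi/C\le\rho\le C\varphi$. The function $I=\varphi\circ\Phi^{-1}$ is nonnegative and concave. We can write $F=\Phi/C+(1-1/C)F_1$ for some distribution function $F_1$, so $I(F)\ge\varphi/C$. Exchanging the roles of $F$ and $\Phi$ gives $I(F)\le C\varphi$. Hence
$$(\Phi^{-1}\circ F)'=\rho/I(F)\in[C^{-2},C^2].\tag{8}$$

Under the extra hypothesis, the density of $g(X)$ is within a constant factor of a Gaussian density. The same is then true of the joint density of $(g(X),Y)$. It is therefore true of the density of $Y$ and, uniformly in $y$, of the density of $g(X)$ given $Y=y$. The comparison variance does not depend on $y$.

Apply (8) after standardizing, and use that $|g'|$ lies between two positive constants. This shows that $\partial_yT_Y$ and $\partial_xT_X$ lie between two positive constants, and Lemma 5 finishes the proof. $\square$

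## 5 Discussion and Conclusion

Independent additive noise, smooth mechanisms and a unique equilibrium do not restrict the graph among variables with a smooth positive density and enough moments, once enough unrelated Gaussian variables are recorded with them. In acyclic models such variables are harmless. With feedback, they can stand in for a common cause of the other variables while remaining independent of them.

Our two constructions have different limitations. The one in Section 3 needs no tuning of the observed distribution. However, it has heavy-tailed noise, and in Theorems 1 and 2 it violates faithfulness. It is also not stable: by (5), clamping everything except the first group of helpers leaves a singular system. The construction in Section 4 is stable and Gaussian, but its added variables have mechanisms matched to the distribution.

Our results therefore leave room for generic identifiability within the stable or contractive class, or when the true noise distributions are themselves generic. They show that a multivariate theorem needs some further hypothesis of this sort, and that the identifiability of a pair does not carry over to a cyclic system containing it. We do not know whether the number $2k+2$ in Theorem 1 can be reduced.
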